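\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dhell}{\operatorname{d}_{\mathrm{Hell}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pil}{\pi^{(\ell)}}
\newcommand{\pim}{\pi^{(\ell-1)}}
\newcommand{\piL}{\pi^{(L)}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Sharp cost complexity of multilevel Stein variational gradient descent for Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the cost exponents of multilevel Stein variational gradient descent in the mean-field limit. Suppose that the forward model on level $\ell$ has error of order $s^{-\alpha\ell}$ and cost of order $s^{\gamma\ell}$. The best known cost bound for Hellinger accuracy $\epsilon$ is $O(\epsilon^{-2\gamma/\alpha})$. It assumes exponential convergence on each level and an envelope condition on the computed densities. We prove the bound $O(\epsilon^{-\gamma/\alpha})$ under weaker assumptions and show that this exponent is optimal. One rejection step per level makes any envelope condition unnecessary. For Mat\'ern kernels on the torus, where convergence is only algebraic, we also remove the convergence assumption. There we find the exact worst-case exponents of the single-level and multilevel methods over Sobolev classes of forward models. The multilevel speedup is a power of $1/\epsilon$ if the models converge at the given rate in a Sobolev norm of positive order, and is bounded if this rate is assumed only in $L^2$.
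\end{abstract}

\section{Introduction}

In many Bayesian inverse problems, the posterior $\pi$ is accessible only through discretizations of the forward model. These define posteriors $\pi^{(1)},\pi^{(2)},\dots$ of increasing accuracy and cost. Multilevel Stein variational gradient descent (MLSVGD), introduced by Alsup, Venturi, and Peherstorfer \cite{AVP}, runs SVGD \cite{LW} on these posteriors in turn, so that each level supplies a warm start for the next.

If level $\ell$ has model error $O(s^{-\alpha\ell})$ and cost $O(s^{\gamma\ell})$, then \cite[Theorem~1]{AVP} reaches Hellinger accuracy $\epsilon$ at cost $O(\epsilon^{-2\gamma/\alpha})$. Two of its hypotheses concern the dynamics: the Kullback--Leibler (KL) divergence must decay exponentially, and the computed densities must stay below a multiple of the prior. The later analysis \cite[Proposition~5]{AHPP} allows a more general uniform contraction factor, but keeps the exponent and the envelope condition. For algebraic decay, \cite[Remark~2]{AVP} predicts a polynomial speedup over single-level SVGD and leaves this open.

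\paragraph{Our contributions}
Write $\beta=\gamma/\alpha$.
\textbf{(1)} We lower the cost bound from $O(\epsilon^{-2\beta})$ to $O(\epsilon^{-\beta})$ and weaken the envelope condition. With one rejection step per level, the condition is not needed at all (Theorem~\ref{thm:exp}).
\textbf{(2)} For the Mat\'ern kernel of order $a+1>1$ on the torus, we prove cost bounds with no hypothesis on the dynamics, using a tempered warm-up of fixed length. If the models are bounded in $H^m$, with $m$ large enough, and converge in $H^n$, $0\le n\le m-1$, then the costs are of order
\[
\epsilon^{-\beta-2a/m}\quad\text{(single-level)},\qquad
\epsilon^{-\beta-(2a-n\beta)_+/m}\quad\text{(multilevel)},
\]
with an additional logarithmic factor in the second bound when $n\beta=2a$ (Theorem~\ref{thm:alg}).
\textbf{(3)} We show that all three exponents are optimal for these methods (Theorem~\ref{thm:lower}). In this setting, the predicted polynomial speedup thus holds for $n>0$ and fails in the worst case for $n=0$.

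\paragraph{Related work on multilevel methods}
Weissmann, Wilson, and Zech \cite{WWZ} give an abstract analysis of linearly convergent multilevel iterations. Their Proposition~5.2 obtains the analogue of the exponent $\beta$ for an interacting Langevin sampler, assuming strong log-concavity and a model error bound under the computed distributions. Weissmann and Zech \cite{WZ} couple particle systems as in multilevel Monte Carlo \cite{Giles} to approximate the SVGD flow on a fixed time interval. Paing and Jacot \cite{PJ} obtain polynomial savings in convex optimization with randomized multilevel gradients. Lipschitz dependence of the posterior on the model in the Hellinger distance is classical \cite{Stuart}; the difficulty here is to keep this order for an inexact warm start, measured in KL divergence. Our rejection step is a variant of rejection control \cite{LCW}. Tempering is combined with level updates in \cite{LPU} and with SVGD in \cite{DF}.

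\paragraph{Related work on the convergence of SVGD}
The mean-field equation and its entropy identity are due to Liu \cite{Liu}. Exponential decay follows from a Stein log-Sobolev inequality, which is a severe restriction on the kernel \cite{DNS,Korba,CSW}. The work closest to Section~\ref{sec:alg} is that of Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCF}. For one fixed target on the torus, they prove local convergence at the rate $t^{-m/(2a)}$ in $L^2$ from initial densities in $H^m$. They assume a potential in $H^{m+a+1}$ and remark that, for integer exponents, any order above $m$ suffices. We follow their strategy of combining entropy dissipation, interpolation, and a bootstrap on a high Sobolev norm. Like them, we use single Fourier modes to test sharpness. We assume a larger $m$ than they do, but need two further estimates: one for potentials that are only in $H^m$, and one that separates the error inherited from earlier levels from the error caused by a change of level.

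\section{Preliminaries: MLSVGD for Bayesian inverse problems}

\subsection{Posteriors and the multilevel flow}

The parameter space $\Theta$ is a subset of $\R^d$ or the torus $\T^d$, and distributions are identified with their densities. Let $\pi_0$ be the prior, $y$ the data, and $\Gamma$ the covariance of the Gaussian noise. For the forward map $G\in L^2(\pi_0)$, set
\[
F=\Gamma^{-1/2}(y-G),\qquad \Phi=\tfrac12|F|^2,\qquad \pi=Z^{-1}e^{-\Phi}\pi_0 ,
\]
where $Z$ is the normalizing constant. The approximations $G_\ell$ define $F_\ell,\Phi_\ell,Z_\ell$, and $\pil$ in the same way. Continuous SVGD with kernel $K$ and target $\nu$ is the equation
\begin{equation}\label{eq:svgd}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad
v(x)=\int\big[K(x',x)\nabla\log\nu(x')+\nabla_1K(x',x)\big]\rho(x')\,\mathrm dx' .
\end{equation}
MLSVGD starts from $\mu^{(0)}=\mu_0$. It obtains $\mu^{(\ell)}$ by solving \eqref{eq:svgd} from $\mu^{(\ell-1)}$ with target $\pil$ for a time $T_\ell$. The output is $\mu^{(L)}$ and the cost is $\sum_{\ell\le L}c_\ell T_\ell$, where $c_\ell$ is the cost of evaluating the model on level $\ell$.

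We use $\dhell(\mu,\nu)^2=\frac12\int(\sqrt\mu-\sqrt\nu)^2$ and the standard inequalities
\begin{equation}\label{eq:metrics}
2\dhell(\mu,\nu)^2\le\KL(\mu\|\nu),\quad
\|\mu-\nu\|_{L^1}^2\le2\KL(\mu\|\nu),\quad
\|\mu-\nu\|_{L^1}\le3\dhell(\mu,\nu).
\end{equation}

\subsection{Assumptions of the earlier cost complexity analysis}

Fix $s>1$ and $\alpha,\gamma>0$, and write $\eta_\ell=s^{-\alpha\ell}$ and $\beta=\gamma/\alpha$.

\begin{assumption}\label{asm:cost}
The costs satisfy $c_\ell\le c_0s^{\gamma\ell}=c_0\eta_\ell^{-\beta}$.
\end{assumption}

\begin{assumption}\label{asm:model}
The model errors satisfy $\|F_\ell-F\|_{L^2(\pi_0)}\le b\,\eta_\ell$.
\end{assumption}

\begin{assumption}\label{asm:exp}
We have $\KL(\mu_0\|\pi^{(1)})\le k_0<\infty$. There is $\lambda>0$ such that, for all $\ell$ and all $\rho_0$, the solution of \eqref{eq:svgd} with target $\pil$ satisfies $\KL(\rho_t\|\pil)\le e^{-\lambda t}\KL(\rho_0\|\pil)$.
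\end{assumption}

The bound $O(\epsilon^{-2\beta})$ of \cite{AVP} rests on these assumptions and on the envelope condition
\begin{equation}\label{eq:envelope}
\mu^{(\ell)}\le b_3\pi_0\qquad\text{for all }\ell\ge1 .
\end{equation}

\section{Cost complexity of continuous MLSVGD with exponential decay}\label{sec:exp}

In this section, positive constants $c,C$ depend only on $\|F\|_{L^2(\pi_0)}$ and the constants in the assumptions being used.

\subsection{Changing the level}

A distribution can be close to $\pim$ in KL divergence and still have infinite divergence from $\pil$, since Assumption~\ref{asm:model} allows $\Phi_\ell$ to be very large on small sets. We give two ways to exclude this. The first is a weak form of \eqref{eq:envelope}.

\begin{assumption}\label{asm:weak}
There is $M\ge1$ such that, for every $\ell\ge2$ and $\pi_0$-almost every $x$,
\[
\mu^{(\ell-1)}(x)\le M\pi_0(x)\qquad\text{or}\qquad\Phi_\ell(x)\le M\big(1+\Phi_{\ell-1}(x)\big).
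\]
\end{assumption}

Like \eqref{eq:envelope}, the first alternative refers to the run being analyzed. The second can be checked in advance. It holds everywhere if, for example, the errors $|G_\ell-G|$ are uniformly bounded.

The second way is \emph{thinning}. On entering level $\ell\ge2$, keep a particle at $x$ with probability
\[
\chi_\ell(x)=\min\{1,\ e^{1+\Phi_{\ell-1}(x)-\Phi_\ell(x)}\}.
\]
The flow on level $\ell$ then starts from $\hat\mu^{(\ell-1)}=\chi_\ell\mu^{(\ell-1)}/A_\ell$, where $A_\ell=\int\chi_\ell\mu^{(\ell-1)}$. We charge $c_{\ell-1}+c_\ell$ for this step.

\begin{proposition}\label{prop:switch}
Let Assumption~\ref{asm:model} hold, let $\ell\ge2$, and let $E=\KL(\mu^{(\ell-1)}\|\pim)<\infty$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{asm:weak}, $\KL(\mu^{(\ell-1)}\|\pil)\le C(E+\eta_\ell^2)$.
\item[(ii)] There is $\kappa>0$, independent of $\ell$, such that $E\le\kappa$ implies
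\[
A_\ell\ge c,\qquad 1-A_\ell\le C(\sqrt E+\eta_\ell^2),\qquad
\KL(\hat\mu^{(\ell-1)}\|\pil)\le C(E+\eta_\ell^2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Jensen's inequality gives $Z,Z_\ell\in[c,1]$. Let $\phi(q,p)=q\log(q/p)-q+p\ge0$. This function is homogeneous of degree one. For probability densities $\mu,\nu$ and numbers $z,z'>0$,
\begin{equation}\label{eq:unnorm}
\int\phi(z\mu,z'\nu)=z\KL(\mu\|\nu)+\phi(z,z')\ge z\KL(\mu\|\nu).
\end{equation}
We apply Lemma~\ref{lem:point} in Appendix~\ref{app:point} at each $x$, with $h=F_{\ell-1}$, $h'=F_\ell$, and $q=Z_{\ell-1}\mu^{(\ell-1)}/\pi_0$. In the notation of that lemma,
\[
\int\phi(q,p)\,\pi_0=Z_{\ell-1}E,\qquad \int\Delta^2\pi_0\le C\eta_\ell^2,\qquad \chi_\ell=e^{-(D-1)_+}.
\]
Integrating part (b) against $\pi_0$ and using \eqref{eq:unnorm} proves (i). In the same way, part (c) gives $A_\ell\KL(\hat\mu^{(\ell-1)}\|\pil)\le C(E+\eta_\ell^2)$. Part (a) and Jensen's inequality give $\int\chi_\ell\pim\ge e^{-C\eta_\ell^2}$. Hence $A_\ell\ge e^{-C\eta_\ell^2}-\sqrt{2E}$ by \eqref{eq:metrics}, and (ii) follows for small $\kappa$.
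\end{proof}

\subsection{The cost bound}

With $\kappa$ from Proposition~\ref{prop:switch}, we let $T_\ell$ be the first time on level $\ell$ at which the KL divergence from $\pil$ is at most $\kappa\eta_\ell^2$.

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{asm:cost}--\ref{asm:exp} hold. Suppose that Assumption~\ref{asm:weak} holds or that thinning is used. Then, for every $\epsilon\in(0,1]$, there is a level $L$ such that continuous MLSVGD attains $\dhell(\mu^{(L)},\pi)\le\epsilon$ at cost at most
\[
C\,\epsilon^{-\gamma/\alpha}.
\]
With thinning, the surviving fraction $\prod_{\ell=2}^LA_\ell$ is at least a constant $c>0$ independent of $\epsilon$.
\end{theorem}

\begin{proof}
Assumption~\ref{asm:exp} gives $T_1\le C$. For $\ell\ge2$, Proposition~\ref{prop:switch} applies with $E\le\kappa\eta_{\ell-1}^2=\kappa s^{2\alpha}\eta_\ell^2$. The flow on level $\ell$ therefore starts at divergence at most $C\eta_\ell^2$, so $T_\ell\le C$ by Assumption~\ref{asm:exp}. The total cost, including any thinning, is at most $C\sum_{\ell\le L}\eta_\ell^{-\beta}\le C\eta_L^{-\beta}$.

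For the bias, set $f=e^{-\Phi/2}$ and $f_L=e^{-\Phi_L/2}$. Since $h\mapsto e^{-|h|^2/4}$ is $1$-Lipschitz, we have, with norms in $L^2(\pi_0)$,
\[
\sqrt2\,\dhell(\piL,\pi)=\Big\|\frac{f_L}{\|f_L\|}-\frac{f}{\|f\|}\Big\|
\le\frac{2\|f_L-f\|}{\|f\|}\le\frac{2b\,\eta_L}{\sqrt Z}.
\]
Together with \eqref{eq:metrics}, this gives $\dhell(\mu^{(L)},\pi)\le C_1\eta_L$ for a constant $C_1\ge1$. Take the least $L\ge1$ with $C_1\eta_L\le\epsilon$. Then $\eta_L\ge c\epsilon$, which proves the cost bound. Finally, $A_\ell\ge c$ and $1-A_\ell\le C\eta_\ell$ imply $\sum_\ell\log(1/A_\ell)\le C$.
\end{proof}

\paragraph{Discussion of the cost complexity}
In \cite{AVP}, a change of level adds a term of order $\eta_\ell$ to the KL divergence. Proposition~\ref{prop:switch} adds only $\eta_\ell^2$. The price is a constant factor on the old error, which a bounded integration time removes. The usual weak triangle inequality \cite[Corollary~A.3]{AC} has a similar form, but it involves a R\'enyi divergence of order above one, which can be infinite under Assumption~\ref{asm:model}. The proof of Theorem~\ref{thm:exp} uses only contraction by a prescribed factor in bounded time, so it also applies under the decay assumption of \cite{AHPP}.

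\section{Cost complexity of continuous MLSVGD with Mat\'ern kernels}\label{sec:alg}

\subsection{Assumptions and schedules}

Let $\Theta=\T^d$, with normalized Lebesgue measure and Fourier basis $e^{i\xi\cdot x}$, $\xi\in\mathbb Z^d$. Write $\Lambda=(1-\nabla^2)^{1/2}$, and let $\|f\|_j=\|\Lambda^jf\|_{L^2}$ be the norm of $H^j$, with inner product $\langle\cdot,\cdot\rangle_j$. The periodic Mat\'ern kernel of order $r$ is the integral kernel of $\Lambda^{-2r}$. It is twice continuously differentiable if $r>d/2+1$. We set $a=r-1$ and replace Assumptions~\ref{asm:model}--\ref{asm:weak} by a condition on the kernel and the inverse problem alone.

\begin{assumption}\label{asm:class}
The kernel is the Mat\'ern kernel of order $r>1$. For real numbers $m\ge3r$ with $m>(d+3)/2$, $0\le n\le m-1$, and $b\ge2$, and for all $\ell$,
\[
\|\log\pi_0\|_m,\ \|F\|_m,\ \|F_\ell\|_m\le b,\qquad\|F_\ell-F\|_n\le b\,\eta_\ell .
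\]
\end{assumption}

Let $\cP$ be the class of these inverse problems. For $n=0$ the last bound is equivalent to Assumption~\ref{asm:model}, up to a constant. For $n=1$ it also asks for convergence of the gradients that SVGD evaluates. From now on, constants depend only on $d,r,m,n,b,s,\alpha,\gamma,c_0$, unless stated otherwise.

A \emph{schedule} starts from $\mu_0=\pi_0$ on some level $\ell_1$. It first runs \eqref{eq:svgd}, for chosen durations, on finitely many tempered targets proportional to $e^{-\tau\Phi_{\ell_1}}\pi_0$, with increasing $\tau\in[0,1]$. This \emph{warm-up} costs $c_{\ell_1}$ per unit time. The schedule then runs MLSVGD on the levels $\ell_1,\dots,L$, without thinning. It is \emph{single-level} if $\ell_1=L$. The case of $\ell_1=1$ and no warm-up is the method of \cite{AVP}.

Write the normalized tempered targets as $e^{-V_{\ell,\tau}}$, and put $V_\ell=V_{\ell,1}$ and $V_\infty=-\log\pi$. The product estimate \eqref{eq:prod} and Lemma~\ref{lem:ell}(c), which controls the normalizing constants, give a constant $B\ge1$ with
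\begin{equation}\label{eq:pot}
\|V_{\ell,\tau}\|_m,\ \|V_\infty\|_m\le B,\qquad
\|V_{\ell,\tau}-V_{\ell,\tau'}\|_0\le C|\tau-\tau'|,\qquad
\|V_\ell-V_\infty\|_n\le C\eta_\ell .
\end{equation}
For $\rho=e^{-U}$, a target $\nu=e^{-V}$, and $u=V-U=\log(\rho/\nu)$, equation \eqref{eq:svgd} reads
\begin{equation}\label{eq:U}
\partial_tU+v\cdot\nabla U=\nabla\cdot v,\qquad v=\cV_\rho u,\qquad\cV_\rho z:=-\Lambda^{-2r}(\rho\nabla z).
\end{equation}
Solutions are those of Lemma~\ref{lem:wp}. Integration by parts gives the entropy identity
\begin{equation}\label{eq:diss}
\ddt\KL(\rho_t\|\nu)=\int\rho\,v\cdot\nabla u=-\|v\|_r^2 .
\end{equation}

\subsection{Convergence of continuous single-level SVGD}

\begin{proposition}\label{prop:single}
There are a constant $B_*$ and a fixed warm-up with the following property. For every problem in $\cP$, every level $\ell$, and every $T>0$, this warm-up on level $\ell$, followed by SVGD with target $\pil$ for time $T$, produces a density $e^{-U}$ with
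\[
\|U\|_m\le B_*,\qquad\|U-V_\ell\|_0\le CT^{-m/(2a)}.
\]
\end{proposition}

\begin{proof}
Let $k=m-\frac12$ and take $\delta$ from Lemma~\ref{lem:stab} in Appendix~\ref{app:stab}. By \eqref{eq:pot}, we can fix $J$ such that consecutive potentials $V_{\ell,i/J}$ differ by at most $\delta/2$ in $L^2$. Put $B_0=B$, $B_i=2B_{i-1}+6B$, and $B_*=B_J$. Stage $i$ has potential $V_{\ell,i/J}$ and lasts for a time $T_0$ if $i<J$ and for the time $T$ if $i=J$. We claim that, for a large constant $T_0$, stage $i$ starts with
\[
\|U\|_m\le B_{i-1},\qquad\|U\|_k\le2B,\qquad\|U-V_{\ell,(i-1)/J}\|_0\le\delta/2 .
\]
This holds for $i=1$. If it holds for $i$, then Lemma~\ref{lem:stab} applies to stage $i$ and gives $\|U_t\|_m\le B_i$ and $\|u_t\|_0\le C(1+B_*)t^{-m/(2a)}$. By interpolation, $\|u_t\|_k\le\|u_t\|_0^{1/(2m)}(B+B_*)^{k/m}$. Choose $T_0$ so that these bounds give $\|u_{T_0}\|_0\le\delta/2$ and $\|u_{T_0}\|_k\le1$. This proves the claim for $i+1$. The bounds for stage $J$ are the assertion.
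\end{proof}

\subsection{Cost complexity of continuous MLSVGD}

With algebraic decay, a bounded time no longer contracts an arbitrary error by a fixed factor. We therefore solve the first level to the final accuracy. Each later level must then remove only the difference between two consecutive potentials, and must not amplify the remaining error.

\begin{proposition}\label{prop:multi}
Let Assumption~\ref{asm:class} hold with $n>0$. There is $c_*>0$ with the following property. Let $\omega>0$, and let $\mu^{(\ell_1)}=e^{-U}$ satisfy $\|U\|_m\le B_*$ and $\|U-V_{\ell_1}\|_0\le\omega$. If the times $T_\ell>0$ satisfy
\begin{equation}\label{eq:budget}
\sum_{\ell_1<\ell\le L}\eta_\ell\,T_\ell^{-n/(2a)}\le\omega,\qquad
\sum_{\ell_1<\ell\le L}T_\ell\le c_*\omega^{-2a/m},
\end{equation}
then the flow exists through level $L$ and $\KL(\mu^{(L)}\|\piL)\le C\omega^2$.
\end{proposition}

\begin{proof}
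Let $I$ be the integral of $\|v\|_{m+1}$ from the end of level $\ell_1$ to the current time, and consider the run for as long as it exists and $I\le1$. By \eqref{eq:U} and \eqref{eq:transport}, $\ddt\|U\|_m\le C\|v\|_{m+1}(1+\|U\|_m)$. Hence $\|U\|_m\le C$, with a constant independent of $c_*$ and of the number of levels.

On entering level $\ell$, the density $\rho$ does not change, while $u$ changes from its old value $u^{\mathrm{old}}$ to $u^{\mathrm{old}}+(V_\ell-V_{\ell-1})$. Let $|z|_\rho$ denote the standard deviation of $z$ under $\rho$. We apply the two estimates of Lemma~\ref{lem:lin} in Appendix~\ref{app:lin} to the two summands. By \eqref{eq:pot}, at time $t\in(0,T_\ell]$ after entering the level,
\[
|u_t|_{\rho_t}\le\exp\Big(C\int_0^t\|v\|_m\Big)\,|u^{\mathrm{old}}|_{\rho_0}+C\eta_\ell\,t^{-n/(2a)}.
\]
The product of the exponential factors over all levels is at most $e^{C}$. Iterating, and using Lemma~\ref{lem:ell}(c) and the first condition in \eqref{eq:budget}, we obtain
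\begin{equation}\label{eq:level}
\|u_t\|_0\le C\omega+C\eta_\ell\,t^{-n/(2a)}\le C\omega\,(T_\ell/t)^{n/(2a)}.
\end{equation}
Lemma~\ref{lem:ell}(a) and interpolation now give
\[
\|v_t\|_{m+1}\le C\|u_t\|_{m-2a}\le C\|u_t\|_0^{2a/m}\le C\omega^{2a/m}(T_\ell/t)^{n/m}.
\]
Since $n<m$, integration yields $I\le C\omega^{2a/m}\sum_\ell T_\ell\le Cc_*$. Choose $c_*$ so that this is at most $1/2$. Then $I$ never reaches $1$ and $\|U\|_m$ stays bounded, so the run continues to its end by Lemma~\ref{lem:wp}. The result follows from \eqref{eq:level} at $t=T_L$ and Lemma~\ref{lem:ell}(c).
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{asm:cost} hold. For all sufficiently small $\epsilon$, there are a single-level schedule and a multilevel schedule that attain $\dhell(\mu^{(L)},\pi)\le\epsilon$ for every problem in $\cP$. Their costs satisfy
\[
c_{\mathrm{SL}}(\epsilon)\le C\epsilon^{-\beta-2a/m},\qquad
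c_{\mathrm{ML}}(\epsilon)\le C
\begin{cases}
\epsilon^{-\beta}, & n\beta>2a,\\
\epsilon^{-\beta}(\log\epsilon^{-1})^{1+\beta}, & n\beta=2a,\\
\epsilon^{-\beta-(2a-n\beta)/m}, & n\beta<2a.
\end{cases}
\]
\end{theorem}

\begin{proof}
It suffices to attain error $C\omega$ at the stated costs with $\omega$ in place of $\epsilon$. Let $L$ be the least level with $\eta_L\le\omega$. Then $\eta_L\ge c\omega$, and $\dhell(\piL,\pi)\le C\omega$ by \eqref{eq:pot}, Lemma~\ref{lem:ell}(c), and \eqref{eq:metrics}. Put $\mathcal T=\omega^{-2a/m}$. By Proposition~\ref{prop:single}, a total time $C\mathcal T$ on any first level $\ell_1$ gives $\|U\|_m\le B_*$ and $\|U-V_{\ell_1}\|_0\le\omega$. The choice $\ell_1=L$ proves the single-level bound, and also the multilevel bound for $n=0$.

Let $n>0$, $q=2a/n$, and $p=(\beta+q)/2$. For a first level $\ell_1$ still to be chosen, set
\[
T_\ell=c_1\mathcal T\,(\eta_\ell/\eta_{\ell_1})^p\quad(\ell_1<\ell\le L),\qquad c_1=c_*(s^{\alpha p}-1).
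\]
The second condition in \eqref{eq:budget} holds, and the first becomes
\[
\eta_{\ell_1}\sum_{\ell_1<\ell\le L}(\eta_\ell/\eta_{\ell_1})^{1-p/q}\le c_1^{1/q}\,\omega^{1-n/m}.
\]
This is true for $\ell_1=L$ and, for small $\omega$, false for $\ell_1=1$. Take the least $\ell_1$ for which it is true. By Proposition~\ref{prop:multi}, the error is at most $C\omega$. Failure of the inequality at $\ell_1-1$ and Assumption~\ref{asm:cost} give, respectively,
\begin{equation}\label{eq:two}
\eta_{\ell_1}\sum_{\ell=\ell_1}^L\Big(\frac{\eta_\ell}{\eta_{\ell_1}}\Big)^{1-p/q}\ge c\,\omega^{1-n/m},\qquad
c_{\mathrm{ML}}\le C\mathcal T\eta_{\ell_1}^{-\beta}\sum_{\ell=\ell_1}^L\Big(\frac{\eta_\ell}{\eta_{\ell_1}}\Big)^{p-\beta}.
\end{equation}
If $\beta<q$, then $\beta<p<q$ and both sums are bounded. Thus $c_{\mathrm{ML}}\le C\mathcal T\omega^{-\beta(1-n/m)}=C\omega^{-\beta-(2a-n\beta)/m}$.

If $\beta=q$, both sums are at most $L\le C\log\omega^{-1}$, and the same calculation gives $c_{\mathrm{ML}}\le C\omega^{-\beta}L^{1+\beta}$.

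If $\beta>q$, then $q<p<\beta$ and each sum is at most a constant times its last term. The first inequality in \eqref{eq:two} and $\eta_L\le\omega$ give $(\eta_{\ell_1}/\eta_L)^p\ge c\mathcal T$. Therefore $c_{\mathrm{ML}}\le C\mathcal T\eta_L^{-\beta}(\eta_L/\eta_{\ell_1})^p\le C\omega^{-\beta}$.
\end{proof}

\subsection{Lower bounds on the cost complexity}

The following bounds hold even if the schedule is chosen with full knowledge of the problem.

\begin{theorem}\label{thm:lower}
Let $c_\ell=c_0s^{\gamma\ell}$ and let $\epsilon$ be sufficiently small. Call a schedule accurate if $\dhell(\mu^{(L)},\pi)\le\epsilon$.
\begin{enumerate}
\item[(i)] For some problem in $\cP$, every accurate schedule costs at least $c\,\epsilon^{-\beta-(2a-n\beta)_+/m}$.
\item[(ii)] For some problem in $\cP$, every accurate single-level schedule costs at least $c\,\epsilon^{-\beta-2a/m}$.
\item[(iii)] For $d=r=1$, there is a problem for which every accurate schedule, with or without thinning, costs at least $c\,\epsilon^{-\beta}$. With constants independent of $\epsilon$, this problem satisfies Assumption~\ref{asm:model}, the envelope condition \eqref{eq:envelope}, and on every level the Stein log-Sobolev inequality $\|v\|_r^2\ge\lambda\KL(\rho\|\pil)$. By \eqref{eq:diss}, the latter gives the decay in Assumption~\ref{asm:exp}.
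\end{enumerate}
\end{theorem}

\begin{proof}
Take the uniform prior and one observation, and write $F[\Psi]=\sqrt{2+2\Psi}$. The corresponding posterior is proportional to $e^{-\Psi}$. Let $\Psi\ne\Psi'$ lie in a sufficiently small fixed ball about $0$ in $H^m$. By \eqref{eq:comp}, $F[\Psi]$ and $F[\Psi']$ have $H^m$ norm at most $2$, and
\[
\|F[\Psi]-F[\Psi']\|_n\le C_2\|\Psi-\Psi'\|_n .
\]
Call $\ell$ \emph{coarse} if $\eta_\ell\ge C_2\|\Psi-\Psi'\|_n$, and \emph{fine} otherwise. Set $F_\ell=F[\Psi']$ on coarse levels and $F_\ell=F=F[\Psi]$ on fine levels. This problem belongs to $\cP$, and
\begin{equation}\label{eq:fine}
c_\ell\ge c\,\|\Psi-\Psi'\|_n^{-\beta}\qquad\text{on every fine level}.
\end{equation}

Let $\omega=24\epsilon$ and $N_\epsilon=\lfloor c_3\omega^{-1/m}\rfloor\ge2$. Here $c_3\le1$ is small enough that the functions below lie in the ball. In each case $\Psi$ is $\omega$ times a sum of one or two distinct cosines, so $\pi=1-\Psi+O(\omega^2)$ uniformly. Each of these cosines $f$ has $|\int f\pi|\ge\omega/4$. By \eqref{eq:metrics}, an accurate schedule must then have
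\begin{equation}\label{eq:need}
\Big|\int f\mu^{(L)}\Big|\ge\omega/8 .
\end{equation}

(i) Take $\Psi'=0$ and $\Psi=\omega\cos(Nx_1)$ with $N\in\{1,N_\epsilon\}$. The density remains uniform on coarse levels. By \eqref{eq:need} and Lemma~\ref{lem:slow} in Appendix~\ref{app:slow}, the total time on fine levels is at least $cN^{2a}$. By \eqref{eq:fine}, the cost is at least $c\,\omega^{-\beta}N^{2a-n\beta}$. Choose $N=1$ if $n\beta\ge2a$ and $N=N_\epsilon$ otherwise.

(ii) Take $N=N_\epsilon$, $\Psi'=\omega\cos(Nx_1)$, and $\Psi=\Psi'+\omega\cos x_1$. On a coarse level, uniqueness shows that the density stays invariant under translation of $x_1$ by $1/N$ of a period. Its integral against $\cos x_1$ then vanishes, contrary to \eqref{eq:need}. So the level is fine and costs at least $c\omega^{-\beta}$ per unit time. By \eqref{eq:need} and Lemma~\ref{lem:slow}, the time is at least $cN^{2a}\ge c\omega^{-2a/m}$.

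(iii) Use the problem in (i) with $N=1$, $m=3$, and $n=0$. Lemmas~\ref{lem:wp} and~\ref{lem:slow} include $r=1$, so the cost is at least $c\omega^{-\beta}$. Thinning removes nothing, because $|\Phi_\ell-\Phi_{\ell-1}|\le1$. The kernel and its first derivative are bounded and $|V'|\le1$, so
\[
\partial_xv=\rho-\Lambda^{-2}\rho-\partial_x\Lambda^{-2}(\rho V')\ge\rho-C .
\]
Along characteristics, $\dot\rho\le\rho(C-\rho)$, which proves \eqref{eq:envelope}. For the last assertion we argue as in \cite{CCCF}. With $g=\rho/\pil$, the product estimate \eqref{eq:prod} gives
\[
\|v\|_1^2=\|\pil g'\|_{-1}^2\ge c\|g'\|_{-1}^2\ge c\operatorname{Var}_{\pil}(g)\ge c\KL(\rho\|\pil).\qedhere
\]
\end{proof}

\paragraph{Discussion of the cost complexity}
By part (iii), the exponent in Theorem~\ref{thm:exp} is optimal even under \eqref{eq:envelope}. By Theorem~\ref{thm:alg} and parts (i) and (ii), the ratio of the optimal worst-case single-level and multilevel costs over $\cP$ is of order
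\[
\epsilon^{-\min\{2a,\,n\beta\}/m},
\]
up to a logarithmic factor if $n\beta=2a$. When $n\beta>2a$, the entire multilevel run costs as much as a bounded time on the finest level, although single-level SVGD needs time of order $\epsilon^{-2a/m}$ there. When $n=0$, the last correction of the model can be so oscillatory that resolving it takes as long as starting anew.

\section{Conclusions}

With exponential decay on each level, the optimal cost exponent of continuous MLSVGD is $\gamma/\alpha$, half of the earlier one. For Mat\'ern kernels on the torus, the same exponent holds with no assumption on the dynamics if the forward models converge in a strong enough norm. For weaker norms, Theorems~\ref{thm:alg} and~\ref{thm:lower} give the exact loss in the exponent. As in \cite{AVP}, the results concern the mean-field limit in continuous time. The constants in Section~\ref{sec:alg} depend on the dimension, and the lower bounds concern MLSVGD schedules rather than all sampling algorithms. We do not know whether the logarithmic factor at $n\beta=2a$ is needed.

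\appendix

\section{Lemma~\ref{lem:point} and proof}\label{app:point}

\begin{lemma}\label{lem:point}
For vectors $h,h'$, put $p=e^{-|h|^2/2}$, $p'=e^{-|h'|^2/2}$, $D=\log(p/p')$, and $\Delta=|h-h'|$. Let $q\ge0$ and $M\ge1$. With an absolute constant $C$:
\begin{enumerate}
\item[(a)] $p\,(D-1)_+\le2\Delta^2$;
\item[(b)] if $q\le M$ or $\frac12|h'|^2\le M(1+\frac12|h|^2)$, then $\phi(q,p')\le CM\big(\phi(q,p)+\Delta^2\big)$;
\item[(c)] $\phi\big(qe^{-(D-1)_+},p'\big)\le C\big(\phi(q,p)+\Delta^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the familiar comparison of the KL and Hellinger integrands (cf.~\cite{BM}),
\[
\phi(q,p)\asymp(\sqrt q-\sqrt p)^2\big(1+\log_+(q/p)\big)\qquad(q\ge0,\ p>0).
\]
It holds because the quotient of the two sides is a positive continuous function of $q/p\in[0,\infty)$, with value $2$ at $1$ and limit $1$ at infinity. It implies
\begin{equation}\label{eq:mild}
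\phi(q,\tilde p)\le C\big(\phi(q,p)+(\sqrt p-\sqrt{\tilde p})^2\big)\qquad\text{whenever }\tilde p\ge p/e .
\end{equation}
Indeed, if $q\le4\max\{p,\tilde p\}$, then $q/\tilde p\le4e$ and we use the triangle inequality for the square roots. Otherwise $(\sqrt q-\sqrt{\tilde p})^2\le q\le4(\sqrt q-\sqrt p)^2$ and $\log(q/\tilde p)\le1+\log(q/p)$.

Since $|\sqrt p-\sqrt{p'}|\le\Delta$, inequality \eqref{eq:mild} proves the lemma if $D\le1$. Let $D>1$. From $D\le|h|\Delta+\frac12\Delta^2\le\frac12+\frac12(1+|h|^2)\Delta^2$ we get
\[
D\le(1+|h|^2)\Delta^2\qquad\text{and}\qquad D\le\tfrac12|h|^2+\Delta^2 .
\]
The first bound proves (a), as $(1+|h|^2)e^{-|h|^2/2}\le2$.

For (b), we have $\phi(q,p')=\phi(q,p)+qD+p'-p\le\phi(q,p)+qD$. If $q\le e^2\sqrt p$, then $qD\le e^{2-|h|^2/4}(1+|h|^2)\Delta^2\le C\Delta^2$. If $q>e^2\sqrt p$, then $\phi(q,p)\ge q(1+|h|^2/4)$. In that case the first alternative in (b) gives $qD\le2\phi(q,p)+M\Delta^2$, and the second gives $qD\le\frac12q|h'|^2\le2M\phi(q,p)$.

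For (c), homogeneity gives $\phi(qe^{1-D},p')=e^{1-D}\phi(q,p/e)\le\phi(q,p/e)$. Apply \eqref{eq:mild} with $\tilde p=p/e$, which lies between $p'$ and $p$.
\end{proof}

\section{Sobolev estimates and existence of the flow}

We use interpolation between Sobolev norms and the following standard facts; see \cite[Chapters~2 and~3]{BCD} and \cite{KP}. Products and commutators satisfy
\begin{align}
\|fg\|_j&\le C\|f\|_\sigma\|g\|_j&&(\sigma>d/2,\ |j|\le\sigma),\label{eq:prod}\\
\|\Lambda^j(fg)-f\Lambda^jg\|_0&\le C\|f\|_\sigma\|g\|_{j-1}&&(\sigma>d/2+1,\ 1\le j\le\sigma).\label{eq:comm}
\end{align}
For $\sigma>d/2$, composition with a smooth function $\psi$ maps bounded subsets of $H^\sigma$ to bounded subsets. On such sets,
\begin{equation}\label{eq:comp}
\|\psi(f)-\psi(g)\|_j\le C\|f-g\|_j\qquad(0\le j\le\sigma).
\end{equation}
Finally, let $j>d/2+1$, $v\in L^\infty(0,T;H^{j+1})$, and $f\in L^\infty(0,T;H^j)$. For data in $H^j$ at either endpoint, the equation $\partial_tz+v\cdot\nabla z=f$ has a unique solution. It lies in $C([0,T];H^j)$ and satisfies, in integrated form,
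\begin{equation}\label{eq:transport}
\Big|\frac12\ddt\|z\|_j^2-\langle z,f\rangle_j\Big|\le C\|v\|_j\|z\|_j^2 .
\end{equation}
This estimate follows from \eqref{eq:comm} with $\sigma=j$ and an integration by parts.

\begin{lemma}\label{lem:wp}
Let $r\ge1$, $m>d/2+1$, and $U_0,V\in H^m$. Equation \eqref{eq:U} has a unique maximal solution $U\in C([0,T^*);H^m)$. If $\|U_t\|_m$ is bounded on $[0,T^*)$, then $T^*=\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:prod} and \eqref{eq:comp}, the map $U\mapsto v[U]=-\Lambda^{-2r}(\nabla e^{-U}+e^{-U}\nabla V)$ sends bounded subsets of $H^m$ to bounded subsets of $H^{m+1}$. On such sets it is Lipschitz from $L^2$ to $H^1$. Consider the iteration $\partial_tU^{i+1}+v[U^i]\cdot\nabla U^{i+1}=\nabla\cdot v[U^i]$ with initial value $U_0$. By \eqref{eq:transport}, the iterates are bounded in $H^m$ for a time that depends only on bounds for $\|U_0\|_m$ and $\|V\|_m$. Their differences satisfy
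\[
\ddt\|U^{i+1}-U^i\|_0\le C\|U^{i+1}-U^i\|_0+C\|U^i-U^{i-1}\|_0 ,
\]
so they converge in $L^2$, uniformly in time. The limit is bounded in $H^m$ and solves \eqref{eq:U}, hence is continuous in $H^m$ by the linear theory. The same difference estimate proves uniqueness. The lower bound on the existence time gives the continuation criterion.
\end{proof}

\section{Lemma~\ref{lem:ell} and proof}

In this appendix and the next two, $r,m,n$ are as in Assumption~\ref{asm:class}, and $k=m-\frac12>d/2+1$. Constants may also depend on the bound $B$ in each statement. We write $z^\circ=z-\int z$ and $|z|_\rho^2=\operatorname{Var}_\rho(z)$.

\begin{lemma}\label{lem:ell}
Let $\rho=e^{-U}$ and $\nu=e^{-V}$ be probability densities with $\|U\|_k,\|V\|_k\le B$, and let $u=V-U$. Then:
\begin{enumerate}
\item[(a)] $\|\cV_\rho z\|_{j+2a+1}\asymp\|z^\circ\|_j$ for $-a\le j\le m$;
\item[(b)] $\langle z,\nabla\cdot\cV_\rho z\rangle_j\ge c\|z^\circ\|_{j-a}^2-C\|\cV_\rho z\|_r^2$ for $m-1\le j\le m$ and $z\in H^j$;
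\item[(c)] $|z|_\rho\asymp\|z^\circ\|_0$ and $\KL(\rho\|\nu)^{1/2}\asymp\|u\|_0\asymp\|u^\circ\|_0$;
\item[(d)] $\|\cV_\rho z\|_r^2\ge c\,Q^{-2a/j}\|z^\circ\|_0^{2+2a/j}$ if $j,Q>0$ and $\|z^\circ\|_j\le Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\rho$ and $1/\rho$ are bounded in $H^k$. By \eqref{eq:prod},
\[
\|\cV_\rho z\|_{j+2a+1}=\|\rho\nabla z\|_{j-1}\asymp\|\nabla z\|_{j-1}\asymp\|z^\circ\|_j ,
\]
which is (a). For (b), put $i=j-r\in[1,k]$. By \eqref{eq:comm} and $\rho\ge c$,
\[
\langle z,\nabla\cdot\cV_\rho z\rangle_j=\langle\nabla z,\rho\nabla z\rangle_i
\ge c\|\nabla z\|_i^2-C\|\nabla z\|_i\|\nabla z\|_{i-1}
\ge\tfrac c2\|\nabla z\|_i^2-C\|\nabla z\|_{-r}^2 ,
\]
where the last step uses interpolation and Young's inequality. Now use (a) with $j=-a$.

For (c), the densities are bounded above and below, and $\KL(\rho\|\nu)=\int(ue^u-e^u+1)\nu\asymp\|u\|_0^2$. The mean $\bar u=\int u$ satisfies $e^{-\bar u}=\int e^{u^\circ}\nu$, so $|\bar u|\le C\|u^\circ\|_0$. Part (d) follows from (a) with $j=-a$ and $\|z^\circ\|_0\le\|z^\circ\|_{-a}^{j/(j+a)}Q^{a/(j+a)}$.
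\end{proof}

We use (d) through the following consequence of differentiating $E^{-a/j}$. If $E\ge0$, $E(0)\le C\delta^2$, and $E'\le-cQ^{-2a/j}E^{1+a/j}$, then
\begin{equation}\label{eq:ode}
E(t)^{1/2}\le CQ\big((Q/\delta)^{2a/j}+t\big)^{-j/(2a)} .
\end{equation}

\section{Lemma~\ref{lem:stab} and proof}\label{app:stab}

The threshold $\delta$ below does not depend on $\|U_0\|_m$. This is what permits a fixed number of stages in Proposition~\ref{prop:single}.

\begin{lemma}\label{lem:stab}
For every $B\ge1$ there is $\delta>0$ with the following property. Let $e^{-U_0}$ and $e^{-V}$ be probability densities with $U_0\in H^m$, $\|V\|_m\le B$, $\|U_0\|_k\le2B$, and $\|U_0-V\|_0\le\delta$. Then the solution of \eqref{eq:U} is global, and for all $t>0$,
\[
\|U_t\|_m\le2\|U_0\|_m+6B,\qquad\|u_t\|_0\le C(1+\|U_0\|_m)\,t^{-m/(2a)} .
\]
\end{lemma}

\begin{proof}
Let $T<T^*$ be such that $\|U_t\|_k\le11B$ on $[0,T]$. The constants below do not depend on $T$, $\delta$, or $\|U_0\|_m$. Put $t_0=\delta^{-2a/k}$. By \eqref{eq:diss}, Lemma~\ref{lem:ell}(c,d), and \eqref{eq:ode} with $j=k$ and $Q=12B$, we have $\|u_t\|_0\le C(t_0+t)^{-k/(2a)}$. Interpolation gives $\|u_t\|_j\le C(t_0+t)^{-(k-j)/(2a)}$ for $0\le j\le k$. Lemma~\ref{lem:ell}(a) with $j=m-2a-1$ and $j=0$ then yields
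\begin{equation}\label{eq:vel}
\|v_t\|_m\le C(t_0+t)^{-1-1/(4a)},\qquad\|v_t\|_{2a+1}\le C(t_0+t)^{-k/(2a)} .
\end{equation}
In particular, $\int_0^T\|v\|_m\to0$ as $\delta\to0$, uniformly in $T$.

The equation for $u$ contains the term $v\cdot\nabla V$, which need not lie in $H^m$. To avoid it, let $W$ solve
\[
\partial_tW+v\cdot\nabla W=0,\qquad W_T=V .
\]
For small $\delta$, \eqref{eq:transport} gives $\|W_t\|_m\le2B$. Thus $g_t=W_t-V=\int_t^Tv\cdot\nabla W$ satisfies $\|g_t\|_m\le3B$. Since $2a+1\le m-1$ and $k>2a$, estimates \eqref{eq:prod} and \eqref{eq:vel} give $\|g_t\|_{2a+1}\le C(t_0+t)^{-(k-2a)/(2a)}$. As $2a+1\le m-a$, interpolation yields
\[
\|g_t\|_{m-a}^2\le C\|g_t\|_{2a+1}^{2a/(m-2a-1)}\le C(t_0+t)^{-(k-2a)/(m-2a-1)} .
\]
The last exponent is less than $-1$, because $k>m-1$. So $\int_0^T\|g\|_{m-a}^2\to0$ as $\delta\to0$, again uniformly in $T$.

The function $w=W-U=u+g$ solves $\partial_tw+v\cdot\nabla w=-\nabla\cdot\cV_\rho u$. Let $j\in\{k,m\}$. By Lemma~\ref{lem:ell}(a),
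\[
|\langle g,\nabla\cdot\cV_\rho u\rangle_j|\le\|g\|_{j-a}\|\cV_\rho u\|_{j+a+1}\le C\|g\|_{m-a}\|u^\circ\|_{j-a}.
\]
Combining this with \eqref{eq:transport}, Lemma~\ref{lem:ell}(b), and Young's inequality gives
\[
\ddt\|w\|_j^2\le C\|v\|_m\|w\|_j^2+C\|v\|_r^2+C\|g\|_{m-a}^2 .
\]
By \eqref{eq:diss}, $\int_0^T\|v\|_r^2\le C\delta^2$. For small $\delta$, Gr\"onwall's inequality therefore gives $\|w_T\|_j\le2\|w_0\|_j+1$. Since $w_T=V-U_T$ and $\|w_0\|_j\le\|U_0\|_j+2B$,
\[
\|U_T\|_j\le2\|U_0\|_j+6B\qquad(j=k,m).
\]
For $j=k$ the right side is at most $10B$. By continuity, the bound $11B$ thus holds on all of $[0,T^*)$. The case $j=m$ and Lemma~\ref{lem:wp} give $T^*=\infty$ and the first claim. The second follows from \eqref{eq:diss}, Lemma~\ref{lem:ell}(c,d), and \eqref{eq:ode} with $j=m$ and $Q=2\|U_0\|_m+7B$.
\end{proof}

\section{Lemma~\ref{lem:lin} and proof}\label{app:lin}

\begin{lemma}\label{lem:lin}
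Let $U$ solve \eqref{eq:U} on $[0,T]$, with $\|V\|_m,\|U_t\|_m\le B$ and $\int_0^T\|v\|_m\le1$. There are linear operators $S_t$ on $H^{m-1}$ such that $u_t=S_tu_0$ and, for $z\in H^{m-1}$ and $0<t\le T$,
\[
|S_tz|_{\rho_t}\le\exp\Big(C\int_0^t\|v\|_m\Big)|z|_{\rho_0},\qquad
|S_tz|_{\rho_t}\le Ct^{-n/(2a)}\|z\|_n .
\]
The constant $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
Put $j=m-1$. With $\rho_t$ regarded as given, consider the linear equation
\[
\partial_tz=-\rho^{-1}\nabla\cdot(\rho\,\cV_\rho z)=-\nabla\cdot\cV_\rho z+\nabla U\cdot\cV_\rho z .
\]
By Lemma~\ref{lem:ell}(a) and \eqref{eq:prod}, the right side is a bounded operator on $H^j$ that depends continuously on $t$. Let $S_t$ be the solution operator and $z_t=S_tz$. By \eqref{eq:U}, $u_t=S_tu_0$. Integration by parts and $\|\partial_tU\|_{L^\infty}\le C\|v\|_m$ give
\[
\ddt|z_t|_{\rho_t}^2=-2\|\cV_\rho z_t\|_r^2-\int\Big(z_t-\int z_t\rho\Big)^2\rho\,\partial_tU
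\le-2\|\cV_\rho z_t\|_r^2+C_3\|v\|_m|z_t|_{\rho_t}^2 .
\]
Hence $E(t)=\exp(-C_3\int_0^t\|v\|_m)\,|z_t|_{\rho_t}^2$ satisfies $E'\le-c\|\cV_\rho z_t\|_r^2$. This proves the first estimate, and also $\int_0^T\|\cV_\rho z_t\|_r^2\le C\|z^\circ\|_0^2$.

Constants are stationary solutions, so for the next step we may normalize $\|z^\circ\|_j=1$. Let $Q=\sup_{t\le T}\|z_t^\circ\|_j\in[1,\infty)$. Lemma~\ref{lem:ell}(c,d) and \eqref{eq:ode} with $\delta=1$ give
\begin{equation}\label{eq:zdecay}
\|z_t^\circ\|_0\le CQ\,(Q^{2a/j}+t)^{-j/(2a)} .
\end{equation}
Since $j\ge2a+1$, Lemma~\ref{lem:ell}(a) and interpolation yield
\[
\|\cV_\rho z_t\|_j\le C\|z_t^\circ\|_{j-2a-1}\le CQ\,(Q^{2a/j}+t)^{-1-1/(2a)},
\qquad\int_0^T\|\cV_\rho z_t\|_j\le CQ^{1-1/j}.
\]
On the other hand, Lemma~\ref{lem:ell}(b), \eqref{eq:prod}, and $\|\nabla U\|_j\le B$ give
\[
\ddt\|z_t^\circ\|_j^2\le C\|\cV_\rho z_t\|_r^2+CQ\|\cV_\rho z_t\|_j .
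\]
Integrating, we find $Q^2\le C+CQ^{2-1/j}$, so $Q\le C$. By \eqref{eq:zdecay} and linearity, $|S_tz|_{\rho_t}\le Ct^{-j/(2a)}\|z\|_j$ for all $z\in H^j$.

Finally, fix $t$, let $N=t^{1/(2a)}$, and split $z=z'+z''$, where $z'$ contains the frequencies with $1+|\xi|^2\le N^2$. Since $0\le n\le j$, we have $\|z'\|_j\le N^{j-n}\|z\|_n$ and $\|z''\|_0\le N^{-n}\|z\|_n$. Apply the bound just proved to $z'$ and the first estimate to $z''$.
\end{proof}

\section{Lemma~\ref{lem:slow} and proof}\label{app:slow}

\begin{lemma}\label{lem:slow}
Let $r\ge1$, let $N\ge1$ be an integer, and let $0<\omega\le N^{-r}$. Let $\Psi$ be a smooth function of $x_1$ with $|\Psi|\le2\omega$, and let $\nu_\tau\propto e^{-\tau\Psi}$. Suppose that $\rho_0=1$ and that $\rho_t$ follows \eqref{eq:U} on $[0,T]$ with target $\nu_{\tau(t)}$, where $\tau(t)\in[0,1]$ is a nondecreasing step function. Then
\[
\Big|\int\cos(Nx_1)\,\rho_T\Big|\le C\omega N^{-a}\sqrt T .
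\]
\end{lemma}

\begin{proof}
We have $\|\nu_\tau-1\|_{L^1}\le C\omega$. Let $R=\sup_{t\le T}\|\rho_t-1\|_{L^1}$. For fixed $t$,
\[
\partial_\tau\KL(\rho_t\|\nu_\tau)=\int\Psi\,(\rho_t-\nu_\tau)\le2\omega(R+C\omega).
\]
Initially $\KL(\rho_0\|\nu_0)=0$, and the increments of $\tau$, counted from $0$, sum to at most one. Together with \eqref{eq:diss}, this gives
\[
\KL(\rho_t\|\nu_{\tau(t)})+\int_0^t\|v\|_r^2\le2\omega(R+C\omega).
\]
By \eqref{eq:metrics}, $R\le2\sqrt{\omega(R+C\omega)}+C\omega$. Hence $R\le C\omega$ and $\int_0^T\|v\|_r^2\le C\omega^2$.

By uniqueness, $\rho$ and $v$ depend only on $x_1$. The one-dimensional Sobolev inequality therefore gives $\|v\|_{L^\infty}\le C\|v\|_r$. Writing $\rho=1+(\rho-1)$, and denoting by $v^1$ the first component of $v$, we obtain
\[
\Big|\ddt\int\cos(Nx_1)\,\rho\Big|=N\Big|\int\sin(Nx_1)\,v^1\rho\Big|
\le N\big(N^{-r}+CR\big)\|v\|_r\le CN^{-a}\|v\|_r .
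\]
Integration in time and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\end{document}
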